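# Exact Minimax Estimation of a General Regression Function under Contamination

Claude

*Autonomous unpublished manuscript*

**Abstract.** Independent observations are taken on a regular grid in the $d$-dimensional torus. Their nominal distributions are $F(g(x_i))$, where $\{F(\theta)\}$ is a one-parameter family and $g$ lies in a known Sobolev ball of order $\alpha>d/2$. Each actual distribution may differ from the nominal one. The root mean square of the differences, in the Cramér–von Mises distance or a similar bounded Hilbertian distance, is at most $rn^{-\alpha/(2\alpha+d)}$ for a known $r>0$. We find the exact asymptotic minimax integrated squared error over all estimators. The family must be identifiable and continuously differentiable in that distance, with nonzero derivative, but it need not have densities or finite Fisher information. The optimal estimators let the influence function depend on both location and frequency. Under a nondegeneracy condition, no estimator that is asymptotically linear in a single score of finite sensitivity is locally minimax.

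## 1. Introduction

Let $\{F(\theta),\theta\in\Theta\}$ be a family of probabilities indexed by an interval. Let $X_1,\dots,X_n$ be independent, with $X_i$ nominally distributed as $F(g(x_i))$. This is the general regression model of Millar (1982), which includes shift models and exponential response models. Millar let the distribution of each observation be contaminated in its own way, measured the contamination in a Cramér–von Mises norm, and asked for an optimal robust estimator of $g$.

He proved that minimum distance estimators are locally asymptotically minimax over neighborhoods of radius $n^{-1/2}$. His loss uses a metric much weaker than that of $L^2$. It is also centered at the projection of the contaminated law on the model, so bias due to contamination is not charged. This paper solves the problem for the loss $\int(\hat g-g)^2$ over periodic Sobolev balls. The radius is taken of order $n^{-\alpha/(2\alpha+d)}$, where contamination and sampling noise have comparable effects.

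The solution has a structure with no finite dimensional counterpart. In the theory of Huber (1964) and Hampel (1974), one influence function balances variance against sensitivity. A robust smoother is ordinarily built by smoothing the resulting scores. Here the balance differs from one frequency to the next. Low frequencies pass through the smoother undamped, and need an influence function of low sensitivity. High frequencies are shrunk, so contamination does less harm there, and a more efficient influence function can be used. Theorems (5.3) and (5.4) give the resulting minimax risk, locally and globally. Theorem (5.5) shows that, apart from degenerate cases, a single influence function cannot attain the local value.

Without contamination, exact constants are due to Pinsker (1980), Nussbaum (1985) and Golubev and Nussbaum (1990). For regular parametric families see Efromovich (1996) and Grama and Nussbaum (2002). With contamination, the general nonparametric results known to me give risks up to constant factors; see Chen, Gao and Ren (2016), Baraud and Chen (2024), and Li and Neykov (2026).

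Sharp results for shrinking neighborhoods concern finitely many parameters (Bickel, 1984; Donoho and Liu, 1988; Rieder, 1994). The ridge-type influence functions (3.1) belong to that theory; see also Armstrong and Kolesár (2021) and Bonhomme and Weidner (2022). Bias bounds with several quadratic multipliers, as in (3.4), are used for Gaussian problems by Juditsky and Nemirovski (2018). The lower bound uses localized priors as in Golubev and Nussbaum (1990), and the van Trees inequality as in Belitser and Levit (1995). To my knowledge, the constant (5.2) and the need for frequency-dependent influence functions are new.

Sections 2–4 describe the model, the influence functions and the estimators. Section 5 states the results and Section 6 gives examples. The proofs occupy Sections 7–9.

## 2. The model

Let $\kappa$ be a measurable map from the sample space into the unit ball of a separable Hilbert space $H$. For a probability $Q$, let $M(Q)$ and $A(Q)$ be the mean and the covariance operator of $\kappa$ under $Q$. Define

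$$\rho(Q,Q')=|M(Q)-M(Q')|. \tag{2.1}$$

Let $\Theta$ be an open interval, and write $M_\theta=M(F(\theta))$ and $A_\theta=A(F(\theta))$. Two assumptions hold throughout.

**(2.2)** The map $\theta\mapsto M_\theta$ is one-to-one and continuously differentiable, and its derivative $\gamma_\theta$ is never zero.

**(2.3)** If $\rho(Q_j,F(\theta))\to0$, then $A(Q_j)\to A_\theta$ in operator norm.

A subsequence argument shows that (2.3) then holds uniformly on compact sets of $\theta$, and that $A_\theta$ is continuous.

*Illustration.* On the line, take $H=L^2(m)$ for a probability $m$, and $\kappa(x)=1_{[x,\infty)}$. Then $M(Q)$ is the distribution function of $Q$, and $\rho$ is Millar's distance. The operator $A(Q)$ has kernel $Q(s\wedge t)-Q(s)Q(t)$, so (2.3) holds automatically. It also holds whenever $\kappa$ is continuous and $\rho$ metrizes weak convergence. This covers the Gaussian maximum mean discrepancy; see Alquier and Gerber (2024) for such distances in robust regression.

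Let $\mathbb T=[0,1)^d$ be the torus, and let $x_1,\dots,x_n$ be its regular grid, with $n=\nu^d$. The functions
$$e_k(x)=\cos(2\pi k\cdot x)+\sin(2\pi k\cdot x),\qquad k\in\mathbb Z^d,$$
form an orthonormal basis of $L^2(\mathbb T)$, whose norm is written $\|\cdot\|$. Fix $\alpha>d/2$, and put
$$\Lambda e_k=(1+|2\pi k|^2)^{\alpha/2}e_k,\qquad \|u\|_\alpha=\|\Lambda u\|.$$
The scales of the problem are
$$h=n^{-1/(2\alpha+d)},\qquad \sigma_n=h^\alpha,\qquad N=h^{-d}=n\sigma_n^2 .$$
Note that $N=o(n^{1/2})$.

Fix $0<r<\infty$. When $g$ is the regression function, the $X_i$ are independent and may have any distributions $Q_i$ satisfying

$$n^{-1}\sum_i\rho^2\big(Q_i,F(g(x_i))\big)\le r^2\sigma_n^2 . \tag{2.4}$$

For a class $\mathcal G$ of regression functions, define the normalized minimax risk
$$R_n(\mathcal G)=\sigma_n^{-2}\inf_{\hat g}\ \sup_{g\in\mathcal G}\ \sup_{Q\text{ in }(2.4)}E_Q\|\hat g-g\|^2 .$$
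The infimum is over all estimators. We consider the global and local classes
$$\mathcal G(L)=\{g:\|g\|_\alpha^2\le L\},\qquad \mathcal G(g_0,L,b)=\{g_0+u:\|u\|_\alpha^2\le L,\ \sup|u|\le b\}.$$

Three standard facts will be used.

**(2.5)** The ball $\mathcal G(L)$ is compact in the supremum norm, with $\varepsilon$-entropy $O(\varepsilon^{-d/\alpha})$ (Birman and Solomjak, 1967).

**(2.6)** For smooth $\chi$ and $\eta>0$ there is a constant $c$ such that
$$\|\Lambda(\chi u)-\chi\Lambda u\|\le\eta\|u\|_\alpha+c\|u\|.$$
This holds because the commutator has order $\alpha-1$.

**(2.7)** On the grid, $e_k=e_j$ if $k\equiv j \pmod \nu$, and incongruent $e_k$ are orthonormal for the empirical inner product. Hence, by Schwarz's inequality, the grid coefficients and the true coefficients of $u$ with $|k|=O(1/h)$ differ in $\ell^2$ norm by $O(\nu^{-\alpha})\|u\|_\alpha=o(\sigma_n)\|u\|_\alpha$. Also, for continuous $\chi$ and $H$-valued trigonometric polynomials $p$ of degree $O(1/h)$,
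$$n^{-1}\sum_i\chi^2(x_i)|p(x_i)|^2=\int\chi^2|p|^2+o\Big(\int|p|^2\Big).$$
To see this, approximate $\chi^2$ uniformly by a trigonometric polynomial.

## 3. Influence functions

Fix $\theta$ and drop it from the notation. A vector $\psi\in H$ defines the score $\langle\psi,\kappa(X)\rangle$. This score has variance $\langle\psi,A\psi\rangle$, slope $\langle\psi,\gamma\rangle$ in the parameter, and sensitivity at most $|\psi|$ to contamination. For $\tau>0$ put

$$\psi_\tau=(A+\tau)^{-1}\gamma,\qquad S(\tau)=\langle\gamma,\psi_\tau\rangle. \tag{3.1}$$

As $\tau\to\infty$, the direction of $\psi_\tau$ tends to that of $\gamma$, which gives the minimum distance influence function. Small values of $\tau$ favor low variance. The function $\tau S(\tau)$ increases to $|\gamma|^2$. If $A$ is injective, it tends to $0$ as $\tau\downarrow0$.

For $y,\mu>0$ define

$$\Psi_\theta(y,\mu)=\sup_{\tau>0}\ \mu\tau\Big(\frac1D-1\Big),\qquad D=y+\mu\tau S(\tau). \tag{3.2}$$

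This is nonnegative, nonincreasing in $y$, and lower semicontinuous in $(\theta,y,\mu)$.

**(3.3) LEMMA.** (a) *If $y+\mu|\gamma|^2<1$, then $\Psi(y,\mu)=\infty$. If $y+\mu|\gamma|^2>1$, then $\Psi(y,\mu)$ is the minimum of $\langle\psi,A\psi\rangle$ subject to*

$$\frac{(1-\langle\psi,\gamma\rangle)^2}{y}+\frac{|\psi|^2}{\mu}\le1 . \tag{3.4}$$

*In this region $\Psi$ is convex, is at most $|\gamma|^{-2}$, and vanishes for $y\ge1$.*

(b) *Suppose that $y+\mu|\gamma|^2>1$, that $y<1$, and that $A$ is injective. Then the supremum in (3.2) is positive and is attained at a unique $\tau$. This $\tau$ satisfies*

$$(y+\mu\tau S(\tau))^2=y-\mu\tau^2S'(\tau), \tag{3.5}$$

*and the minimizer in* (a) *is $\mu\tau\psi_\tau/D$.*

(c) *For any $y,\mu,\tau>0$, let $\varphi=\psi_\tau$, $v=\mu\tau/D^2$ and $J=\langle\varphi,A\varphi\rangle$. Then*

$$\frac{v}{1+vJ}-yv-\mu v|A\varphi-\gamma|^2\ \ge\ \mu\tau\Big(\frac1D-1\Big). \tag{3.6}$$

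PROOF. (a) The first assertion follows on letting $\tau\to\infty$.

The left side of (3.4) has minimum $(y+\mu|\gamma|^2)^{-1}$, attained at a vector of norm at most $1/|\gamma|$. In the second case the constraint is therefore strictly feasible. The minimum variance exists by weak compactness, and it is at most $|\gamma|^{-2}$ because $\|A\|\le1$.

Apply Lagrange duality with multiplier $\mu\tau$. Among vectors of slope $\beta$, the form $\langle\psi,(A+\tau)\psi\rangle$ has minimum $\beta^2/S$, attained at $\beta\psi_\tau/S$. So the dual function is
$$\min_\beta\{\beta^2/S+\mu\tau(1-\beta)^2/y\}-\mu\tau=\mu\tau/D-\mu\tau,$$
with minimizing $\beta=\mu\tau S/D$. This proves the formula. Convexity holds because (3.4) is jointly convex in $(\psi,y,\mu)$. For $y\ge1$, the vector $\psi=0$ is feasible.

(b) The dual function is concave and analytic. It is positive for small $\tau$ and tends to $-\infty$ as $\tau\to\infty$. So it has a unique maximizer, and differentiation gives (3.5).

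(c) Since $A\varphi-\gamma=-\tau\varphi$, we have $|A\varphi-\gamma|^2=\tau(S-J)$. The left side of (3.6) therefore equals
$$\frac v{1+vJ}+\mu\tau(1+vJ)-\mu\tau-vD .$$
The first two terms sum to at least $2(v\mu\tau)^{1/2}=2\mu\tau/D$, and $vD=\mu\tau/D$. ∎

Part (a) will supply the estimator, and part (c) the least favorable contamination.

## 4. The estimators

The construction starts from a minimum distance estimator. By (2.5), the class $\mathcal G$ under study contains a $\sigma_n$-net for the supremum norm with $e^{O(N)}$ members. Let the pilot $\tilde g$ minimize $\sum_i|\kappa(X_i)-M_{\tilde g(x_i)}|^2$ over this net.

Next choose the following:

- a continuous center $g_0$;
- numbers $\lambda>0$ and $\mu\ge\max_x|\gamma_{g_0(x)}|^{-2}$;
- finitely many smooth functions $\chi_l$, with small supports and $\sum_l\chi_l^2=1$;
- for each $l$, a value $\theta_l$ taken by $g_0$ on the support of $\chi_l$.

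Put $y_k=\lambda\sigma_n^2(1+|2\pi k|^2)^\alpha$, and call $k$ *active* if $y_k<1$. There are $O(N)$ active indices. Let $\psi_{lk}=\psi_{l,-k}$ be a minimizer in Lemma (3.3a) for $(\theta_l,y_k,\mu)$, with $\psi_{lk}=0$ for inactive $k$. Define

$$\hat z_{lk}=\frac1n\sum_i\chi_l(x_i)e_k(x_i)\big\langle\psi_{lk},\ \kappa(X_i)-M_{\tilde g(x_i)}+(\tilde g-g_0)(x_i)\gamma_{\theta_l}\big\rangle,$$

$$\hat g=g_0+\sum_l\chi_l\sum_k\hat z_{lk}e_k . \tag{4.1}$$

Each windowed Fourier coefficient is thus estimated with its own influence function. In the global problem the center $g_0$ will be selected from the data.

## 5. The minimax risk

For continuous $g_0:\mathbb T\to\Theta$ and $L>0$, define

$$C(g_0,L)=\inf_{\lambda,\mu>0}\Big\{\lambda L+\mu r^2+\int_{\mathbb T}\int_{\mathbb R^d}\Psi_{g_0(x)}(\lambda|\xi|^{2\alpha},\mu)\frac{d\xi\,dx}{(2\pi)^d}\Big\}. \tag{5.1}$$

The variable $\lambda$ can be eliminated by scaling. Put $\delta=d/(2\alpha+d)$ and $Y_\theta(\mu)=(2\pi)^{-d}\int\Psi_\theta(|\xi|^{2\alpha},\mu)\,d\xi$. Then

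$$C(g_0,L)=\inf_{\mu>0}\Big\{\mu r^2+\Big(\frac L\delta\Big)^{\delta}\Big(\frac1{1-\delta}\int_{\mathbb T}Y_{g_0(x)}(\mu)\,dx\Big)^{1-\delta}\Big\}. \tag{5.2}$$

By Lemma (3.3), the integral is finite exactly when $\mu\ge\max_x|\gamma_{g_0(x)}|^{-2}$. When finite, it is bounded uniformly over centers with values in a fixed compact set.

The results below assume (2.2), (2.3), $\alpha>d/2$ and $0<r<\infty$.

**(5.3) THEOREM.** *For every continuous $g_0:\mathbb T\to\Theta$ and every $L>0$,*
$$\lim_{b\downarrow0}\liminf_nR_n(\mathcal G(g_0,L,b))=\lim_{b\downarrow0}\limsup_nR_n(\mathcal G(g_0,L,b))=C(g_0,L).$$

**(5.4) THEOREM.** *Suppose all functions in $\mathcal G(L)$ take their values in $\Theta$. Then*
$$\lim_nR_n(\mathcal G(L))=\sup_{\|g_0\|_\alpha^2<L}C\big(g_0,\ L-\|g_0\|_\alpha^2\big).$$

In (5.4), the least favorable function spends part of its Sobolev norm on reaching difficult parameter values. It spends the remainder on small oscillations about them.

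Call a sequence $\hat g_n$ a *one-score* sequence at $g_0$ if there are a continuous, nowhere zero map $\psi:\mathbb T\to H$ and nonrandom affine maps $T_n:\mathbb R^n\to L^2$ such that
$$E\|\hat g_n-T_nU\|^2=o(\sigma_n^2),\qquad U_i=\langle\psi(x_i),\kappa(X_i)\rangle .$$
This expansion is required along every sequence of laws $dQ_i=(1+p_i)\,dF(g_0(x_i))$ with $\max_i\sup|p_i|\to0$ and $\sum_i\sup|p_i|^2=O(N)$. It is the form taken by the usual linearizations of robust smoothers; compare Cox (1983). The smoother $T_n$ is arbitrary, and the score may vary with location.

**(5.5) THEOREM.** *Let $g_0$ be continuous. Suppose that $A_{g_0(x)}$ is injective for every $x$, and that for some $x$ the vector $\gamma_{g_0(x)}$ is not an eigenvector of it. Then for every one-score sequence there is $C'>C(g_0,L)$ such that, for all small $b>0$,*
$$\liminf_n\ \sigma_n^{-2}\sup_{g\in\mathcal G(g_0,L,b)}\ \sup_{Q\text{ in }(2.4)}E_Q\|\hat g_n-g\|^2\ \ge\ C'.$$

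The eigenvector case is the one in which the minimum distance score already has the least variance among scores of equal slope. All the $\psi_\tau$ are then proportional.

The last result says when the minimum distance score has a place in the optimal procedure. In Lemma (3.3b) the maximizer has $D<1$. Hence $\tau\to0$ as $y\uparrow1$, and $\tau$ remains bounded as $y\downarrow0$ if $\mu>|\gamma|^{-2}$. So the minimum distance score, which corresponds to $\tau=\infty$, can be approached only when $\mu=|\gamma|^{-2}$.

**(5.6) PROPOSITION.** *Let $g_0\equiv\theta$. Suppose that $A_\theta$ is injective and that $\gamma_\theta$ is not an eigenvector of it. Put $\mu_0=|\gamma_\theta|^{-2}$.*

(a) *At $\mu=\mu_0$, the maximizer in (3.2) tends to infinity as $y\downarrow0$.*

(b) *If $\alpha<d$, the infimum in (5.2) is attained at $\mu_0$ for all sufficiently large $r$. For such $r$, $C(g_0,L)$ is an affine function of $r^2$.*

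(c) *If $\alpha\ge d$, the infimum is not attained at $\mu_0$ for any $r$.*

## 6. Examples

**6.A Shift models.** Use the Cramér–von Mises distance, where $m$ has a positive bounded density $w$. Let $F(\theta)$ have density $f(\cdot-\theta)$ with $f\in L^2$. Then (2.2) holds, with $\gamma_\theta=-f(\cdot-\theta)$. Up to additive constants, the scores are the absolutely continuous functions $s$ with $\int s'^2/w<\infty$. At $\theta=0$, the centered score of $\psi_\tau$ is a weak solution of
$$fs-\tau(s'/w)'=-f'.$$
If $f>0$, then $A_\theta$ is injective. For normal errors, the eigenvector condition would make the bounded minimum distance score proportional to the unbounded likelihood score. So the condition fails, and Theorem (5.5) applies at every center.

**6.B Exponential models.** For a nondegenerate exponential family with natural statistic $q$, we have $\gamma_\theta=\operatorname{Cov}_\theta(\kappa,q)$, and (2.2) holds for the distance of 6.A.

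For the logit model one may instead take $H=\mathbb R$ and $\kappa(x)=x$. Then $A_\theta=\gamma_\theta=I_\theta$, the Fisher information. For $y<1$ and $\mu\ge I_\theta^{-2}$, we get $\Psi=\beta^2/I_\theta$, where $\beta$ is the smaller root of
$$(1-\beta)^2/y+\beta^2/(\mu I_\theta^2)=1 .$$
As $\mu\to\infty$, $\beta$ tends to Pinsker's weight $1-\sqrt y$. At the other extreme $\mu=I_\theta^{-2}$, it equals $(1-y)/(1+y)$.

**6.C Infinite Fisher information.** Let $F(\theta)$ be uniform on $[\theta,\theta+1]$ for $|\theta|<\frac12$, and let $m$ be uniform on $[-\frac12,\frac32]$. Solving the equation of 6.A gives
$$S(\tau)=(2/\tau)^{1/2}\tanh\big((8\tau)^{-1/2}\big).$$
For large $\mu$, only small $\tau$ contribute to (3.2). The substitution $t=\mu\sqrt{2\tau}$ then shows that $\mu Y_\theta(\mu)$ has a finite positive limit. By (5.2),
$$C(g_0,L)\asymp r^{4\alpha/(4\alpha+d)}\qquad(r\downarrow0).$$
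This tends to zero, but much more slowly than $r^2$. So in this model the risk is not, even up to a constant independent of $r$, the uncontaminated risk plus the squared radius.

## 7. Proofs of the upper bounds

Let $\mathcal G$ be either $\mathcal G(L)$ or a local class with a fixed small $b$. All estimates below are uniform in $g\in\mathcal G$ and in $Q$ satisfying (2.4).

**(7.1) LEMMA.** *There is $c_0$ such that the event*
$$\Omega_n=\Big\{n^{-1}\sum_i(\tilde g-g)^2(x_i)\le c_0^2\sigma_n^2\Big\}$$
*has probability at least $1-e^{-N}$. On $\Omega_n$, $\sup|\tilde g-g|=o(1)$.*

PROOF. Let $g^*$ be a net point within $\sigma_n$ of $g$. For another net point $f$, put $\Delta_i=M_{f(x_i)}-M_{g^*(x_i)}$. If $\tilde g=f$, then
$$2\sum_i\langle\kappa(X_i)-M_{g^*(x_i)},\Delta_i\rangle\ge\sum_i|\Delta_i|^2 .$$
By (2.4), the left side has mean $O(N^{1/2})(\sum|\Delta_i|^2)^{1/2}$. Suppose $\sum|\Delta_i|^2$ exceeds a large multiple of $N$. Then Hoeffding's inequality bounds the probability of this event by $\exp(-c\sum|\Delta_i|^2)$.

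Sum over the net, and note that $M_\theta$ is bi-Lipschitz on compact intervals. This proves the first assertion. The second follows from equicontinuity. ∎

The estimators (4.1) are bounded in $L^2$, by Bessel's inequality and $|\psi_{lk}|^2\le\mu$. The complement of $\Omega_n$ therefore contributes $o(\sigma_n^2)$ to their risk.

**(7.2) LEMMA.** *Let $\mathcal E$ be an equicontinuous set of centers with values in a compact subset of $\Theta$, and let $0<\eta<1$. There is $b>0$ with the following property. For each $g_0\in\mathcal E$ and $L'\in[\eta,L+1]$, the estimator (4.1) can be tuned so that, for $g\in\mathcal G\cap\mathcal G(g_0,L',b)$,*
$$\sigma_n^{-2}\|\hat g-g\|^2\le C(g_0,L')+\eta+\Xi_n\quad\text{on }\Omega_n,$$
*where $E|\Xi_n|\to0$ uniformly in $g$ and $Q$.*

PROOF. Choose $(\lambda,\mu)$ within $\eta/2$ of the infimum (5.1). These can be taken from a compact subset of $(0,\infty)^2$ that does not depend on $g_0$ or $L'$. Indeed, the uniform bound on $C$ bounds both from above. Finiteness of the integral bounds $\mu$ from below. Raising $\lambda$ by $t$ costs at most $tL'$.

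Choose $\theta_l$ so that
$$Y_{\theta_l}(\mu)\int\chi_l^2\le\int\chi_l^2(x)Y_{g_0(x)}(\mu)\,dx .$$
Let $\omega$ bound the oscillation of $\gamma_\theta$ and $A_\theta$ over those $\theta$ within $2b$ of the values of $g_0$ on any one support. By taking the supports and $b$ small, we can make $\omega$ as small as desired, uniformly over $\mathcal E$.

Put $u=g-g_0$ and $z_{lk}=\int\chi_lue_k$. Since $u=\sum_l\chi_l(\chi_lu)$, Schwarz's inequality gives
$$\|\hat g-g\|^2\le\sum_{l,k}(\hat z_{lk}-z_{lk})^2 .$$
The vector paired with $\psi_{lk}$ in the definition of $\hat z_{lk}$ equals $u(x_i)\gamma_{\theta_l}+\beta_i+\zeta_i+w_{li}$, where
$$\beta_i=M(Q_i)-M_{g(x_i)},\qquad\zeta_i=\kappa(X_i)-M(Q_i),$$
$$w_{li}=M_{g(x_i)}-M_{\tilde g(x_i)}-(g-\tilde g)(x_i)\gamma_{\theta_l}.$$

For active $k$ put $\beta_{lk}=n^{-1}\sum_i\chi_l(x_i)e_k(x_i)\beta_i$, and put $\beta_{lk}=0$ otherwise. Define $\zeta_{lk}$ in the same way. Bessel's inequality on the grid gives

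$$\sum_{l,k}|\beta_{lk}|^2\le n^{-1}\sum_i|\beta_i|^2, \tag{7.3}$$

and the same holds for any other array of vectors.

On $\Omega_n$, for large $n$, we have $|w_{li}|\le\omega|g-\tilde g|(x_i)$ whenever $\chi_l(x_i)\ne0$. Bessel's inequality and (2.7) now give

$$\|\hat g-g\|\le|B+W|+(\mu^{1/2}c_0\omega+o(1))\sigma_n, \tag{7.4}$$

where $B$ and $W$ are the arrays
$$B_{lk}=(\langle\psi_{lk},\gamma_{\theta_l}\rangle-1)z_{lk}+\langle\psi_{lk},\beta_{lk}\rangle,\qquad W_{lk}=\langle\psi_{lk},\zeta_{lk}\rangle .$$

*Bias.* The array $B$ is nonrandom. By (3.4) and Schwarz's inequality, $B_{lk}^2\le y_kz_{lk}^2+\mu|\beta_{lk}|^2$ for every $k$. Hence
$$\sigma_n^{-2}|B|^2\le\lambda\sum_l\|\chi_lu\|_\alpha^2+\mu r^2 .$$
We have $\sum_l\|\chi_l\Lambda u\|^2=\|u\|_\alpha^2$ and $\|u\|\le b$. So, once the $\chi_l$ are fixed, (2.6) shows that the sum exceeds $L'$ by an amount tending to zero with $b$.

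*Variance.* By (2.3) and (2.4), $n^{-1}\sum_i\|A(Q_i)-A_{g(x_i)}\|\to0$. Using $e_k^2+e_{-k}^2=2$ and $|\psi_{lk}|^2\le\mu$, we obtain
$$\sigma_n^{-2}E|W|^2\le\sum_l\Big(\int\chi_l^2\Big)\frac1N\sum_k\Psi_{\theta_l}(y_k,\mu)+c\omega+o(1),$$
where $c$ depends only on the bounds for $\lambda$ and $\mu$. The function $\Psi_{\theta_l}(\cdot,\mu)$ is bounded and monotone, and vanishes beyond $1$. So the inner Riemann sum tends to $\lambda^{-d/(2\alpha)}Y_{\theta_l}(\mu)$. By the choice of $\theta_l$, the right side is at most the integral in (5.1), plus $c\omega+o(1)$.

*Concentration.* The array $W$ is a sum of $n$ independent centered vectors $W^{(i)}$ with $|W^{(i)}|^2=O(N/n^2)$. By (7.3), its covariance $\Sigma$ has operator norm at most $\mu/n$. Therefore
$$\operatorname{Var}|W|^2\le\sum_iE|W^{(i)}|^4+2\operatorname{tr}\Sigma^2=o(\sigma_n^4),\qquad \operatorname{Var}\langle B,W\rangle\le\mu|B|^2/n=o(\sigma_n^4).$$
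So $|B+W|^2$ differs from $|B|^2+E|W|^2$ by $o(\sigma_n^2)$ in mean.

Insert these estimates in (7.4). Take first the supports, and then $b$, sufficiently small. ∎

Taking $\mathcal E=\{g_0\}$ proves the upper bound in (5.3).

PROOF OF THE UPPER BOUND IN (5.4). Apply Lemma (7.2) with $\mathcal E=\mathcal G=\mathcal G(L)$ to obtain $b$. Let $P$ be the projection on finitely many $e_k$, chosen so that $\sup|g-Pg|\le b/2$ on $\mathcal G$. Let $\mathcal N\subset P\mathcal G$ be a finite set that is $t$-dense in $P\mathcal G$ for $\|\cdot\|_\alpha$, with $\|g_0\|_\alpha^2<L$ for each of its members.

Call $g_0\in\mathcal N$ *suitable* for $g$ if $\|g_0-Pg\|_\alpha\le2t$. For small $t$, a suitable center satisfies $\sup|g-g_0|\le b$ and
$$\|g-g_0\|_\alpha^2=\|g\|_\alpha^2-\|Pg\|_\alpha^2+\|Pg-g_0\|_\alpha^2\le L-\|g_0\|_\alpha^2+\eta .$$

Select the member of $\mathcal N$ nearest to $P\tilde g$. Use its estimator from Lemma (7.2), with $L'=L-\|g_0\|_\alpha^2+\eta$. On $\Omega_n$ the selected center is suitable when $n$ is large. The normalized loss is then at most
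$$\max_{g_0\in\mathcal N}C(g_0,L-\|g_0\|_\alpha^2+\eta)+\eta+\sum|\Xi_n|,$$
where the sum runs over the finitely many suitable centers.

By (5.2), $C(g_0,L''+\eta)\le C(g_0,L'')+O(\eta^\delta)$ uniformly. Take expectations, let $n\to\infty$, and then let $\eta\downarrow0$. ∎

## 8. Proofs of the lower bounds

In this section $A$ and $\gamma$ without subscripts are evaluated at $g_0(x)$. The symbol $\iint$ denotes integration against $(2\pi)^{-d}dx\,d\xi$.

An *allocation* is a pair of functions $v(x,\xi)\ge0$ and $\varphi(x,\xi)\in H$ that are constant on each of finitely many disjoint cells and vanish elsewhere. A cell is the product of a cube from a regular partition of $\mathbb T$ and a bounded rectangle in $\mathbb R^d$. With $J=\langle\varphi,A\varphi\rangle$, define
$$\text{value}=\iint\frac v{1+vJ},\qquad\text{energy}=\iint|\xi|^{2\alpha}v,\qquad\text{cost}=\iint v|A\varphi-\gamma|^2 .$$

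**(8.1) LEMMA.** *Let $V$ be the supremum of the value over allocations with energy less than $L$ and cost less than $r^2$. Then $V\ge C(g_0,L)$.*

PROOF. We may assume $V<\infty$. Given two allocations, use one on the black cubes and the other on the white cubes of a fine chessboard in $\mathbb T$. As the board is refined, the triple (value, energy, cost) tends to the average of the two triples. So the closure of the set of triples is convex.

This closure does not meet the open convex set where value $>V$, energy $<L$ and cost $<r^2$. The zero allocation satisfies both constraints strictly. Separation therefore gives $\lambda,\mu\ge0$ such that every allocation satisfies
$$\lambda L+\mu r^2+\iint\Big\{\frac v{1+vJ}-\lambda|\xi|^{2\alpha}v-\mu v|A\varphi-\gamma|^2\Big\}\le V .$$
We may make $\lambda$ and $\mu$ positive at the price of an arbitrarily small increase in $V$.

For fixed $(v,\varphi)$ the integrand is continuous in $(x,\xi)$. Take a dense sequence of pairs $(v,\varphi)$, starting with $(0,0)$. On a bounded set, the maximum of finitely many of the corresponding integrands can be approximated uniformly by the integrand of an allocation. By monotone convergence, the inequality persists with the integrand replaced by its pointwise supremum. By (3.6), that supremum is at least $\Psi_{g_0(x)}(\lambda|\xi|^{2\alpha},\mu)$. ∎

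Fix an allocation that satisfies both constraints strictly. We construct priors whose Bayes risks come arbitrarily close to its value.

*The prior.* Fix $\eta>0$. Choose a smooth, compactly supported density with mean $0$, variance $1$ and Fisher information at most $1+\eta$.

Refine the partition into cubes $D_l$ of side $1/K$. On $D_l$, let $A$ and $\gamma$ differ by at most $\omega$ from their values $A_l,\gamma_l$ at the midpoint. Then $\omega\to0$ as $K\to\infty$. Below, $c$ denotes constants that do not depend on $K$ or $n$. Choose smooth $\chi_l$ supported in $D_l$, with $0\le\chi_l\le1$.

For $k\in K\mathbb Z^d$ put $\xi_k=2\pi hk$, and let $(v_{lk},\varphi_{lk})$ be the allocation on $D_l\times\{\xi_k\}$. Retain only the pairs $(l,k)$ with $v_{lk}>0$. For large $n$ there are at most $cN$ of them, and sums $N^{-1}\sum_{l,k}$ are Riemann sums for $\iint$.

Let $z_{lk}/v_{lk}^{1/2}$ be independent with the chosen density. Put
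$$b_{lk}=(K^d/n)^{1/2}\chi_le_k,\qquad u=\sum z_{lk}b_{lk},\qquad\Phi=\sum z_{lk}b_{lk}\varphi_{lk}.$$
Take $g=g_0+u$, and define $Q_i$ by

$$\frac{dQ_i}{dF(g_0(x_i))}=1+\langle\Phi(x_i),\ \kappa-M_{g_0(x_i)}\rangle . \tag{8.2}$$

Both $\sup|u|$ and $\sup|\Phi|$ are $O(Nn^{-1/2})=o(1)$. In particular, (8.2) defines a probability for large $n$.

The functions $K^{d/2}e_k$, $k\in K\mathbb Z^d$, are orthonormal on $D_l$. Hence $\|u\|\le c\sigma_n$. By (2.7), any vectors $a_{lk}\in H$ satisfy

$$\sum_i\Big|\sum_{l,k}a_{lk}b_{lk}(x_i)\Big|^2\le(1+o(1))\sum_{l,k}|a_{lk}|^2 . \tag{8.3}$$

*The constraints.* Apply (2.6) to each $\chi_l$, and use the disjointness of the supports. This gives
$$\|u\|_\alpha^2\le N^{-1}\sum z_{lk}^2(h^2+|\xi_k|^2)^\alpha+o(1).$$
By Chebyshev's inequality, the right side converges in probability to the energy, which is less than $L$.

Next, $M(Q_i)=M_{g_0(x_i)}+A\Phi(x_i)$. By (2.2),
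$$M(Q_i)-M_{g(x_i)}=A\Phi(x_i)-u(x_i)\gamma+o(|u(x_i)|).$$
It follows from (8.3) that
$$\Big(N^{-1}\sum_i\rho^2(Q_i,F(g(x_i)))\Big)^{1/2}\le\Big(N^{-1}\sum z_{lk}^2|A_l\varphi_{lk}-\gamma_l|^2\Big)^{1/2}+c\omega+o(1).$$
The first term on the right converges in probability to a number within $c\omega$ of the square root of the cost.

So for large $K$, with prior probability tending to one, $g\in\mathcal G(g_0,L,b)$ and (2.4) holds. Call this the *good event*.

*The Bayes risk.* We use the van Trees inequality (Gill and Levit, 1995). Suppose a real parameter has a smooth, compactly supported prior with information $I_0$, and a smooth likelihood with information at most $I$. Then every estimator has Bayes squared error at least $(I_0+I)^{-1}$.

Hold the other coefficients fixed. By (8.2) and (8.3), the information for $z_{lk}$ is
$$(1+o(1))\sum_ib_{lk}^2(x_i)\langle\varphi_{lk},A_{g_0(x_i)}\varphi_{lk}\rangle\le J_{lk}+c\omega+o(1),$$
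where $J_{lk}=\langle\varphi_{lk},A_l\varphi_{lk}\rangle$.

Let $\bar u$ be $u$ with each $\chi_l$ replaced by $1_{D_l}$. The $z_{lk}$ are the coefficients of $n^{1/2}\bar u$ in an orthonormal system. Therefore every estimator satisfies

$$\sigma_n^{-2}E\|\hat g-g_0-\bar u\|^2\ge\frac1N\sum_{l,k}\Big(\frac{1+\eta}{v_{lk}}+J_{lk}+c\omega+o(1)\Big)^{-1}. \tag{8.4}$$

Since the $z_{lk}$ are independent and centered,
$$\sigma_n^{-2}E\|u-\bar u\|^2\le c\max_lK^d\int_{D_l}(1-\chi_l)^2 ,$$
which can be made arbitrarily small by the choice of the $\chi_l$.

Project $\hat g$ on the ball of radius $c\sigma_n$ about $g_0$, which contains the support of the prior. This does not increase the loss there. After projection, the complement of the good event contributes $o(\sigma_n^2)$ to the Bayes risk.

Now take limits in the order $n\to\infty$, $\chi_l\to1_{D_l}$, $K\to\infty$, $\eta\downarrow0$. We find that $\liminf_nR_n(\mathcal G(g_0,L,b))$ is at least the value of the allocation, for every small $b>0$. Lemma (8.1) completes the proof of (5.3).

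For (5.4), fix $g_0$ with $\|g_0\|_\alpha^2<L$, and use an allocation of energy less than $L-\|g_0\|_\alpha^2$. The functions $u$ are bounded in $\|\cdot\|_\alpha$ and tend to zero in $L^2$. Hence $\int\Lambda g_0\,\Lambda u\to0$ uniformly over the support of the prior. So $g_0+u\in\mathcal G(L)$ with probability tending to one, and the same argument applies. ∎

## 9. Proofs of (5.5) and (5.6)

PROOF OF (5.5). Put
$$J^\psi=\frac{\langle\varphi,A\psi(x)\rangle^2}{\langle\psi(x),A\psi(x)\rangle}.$$
Then $J^\psi\le J$. Since $A$ is injective, equality holds only if $\varphi$ is a multiple of $\psi(x)$. Let $\Psi^\psi_x(y,\mu)$ be the supremum over $v\ge0$ and $\varphi\in H$ of the left side of (3.6), with $J^\psi$ in place of $J$. Let $C^\psi$ be (5.1) with $\Psi^\psi$ in place of $\Psi$.

*The maximum risk is asymptotically at least $C^\psi$.* The proof of Lemma (8.1) applies unchanged with $J^\psi$ and $C^\psi$. Use the prior (8.2). Given $z$, the $U_i$ are independent, with variances $s_i^2=(1+o(1))\langle\psi(x_i),A\psi(x_i)\rangle$. Their means are affine in $z$, and the coefficient of $z_{lk}$ is $m_i=b_{lk}(x_i)\langle\varphi_{lk},A\psi(x_i)\rangle$.

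The coefficients $z$ are independent and centered. So any affine estimator $a_0+\sum a_iU_i$ of $z_{lk}$ has Bayes squared error at least
$$v_{lk}\Big(1-\sum a_im_i\Big)^2+\sum a_i^2Es_i^2\ \ge\ \Big(\frac1{v_{lk}}+\sum\frac{m_i^2}{Es_i^2}\Big)^{-1}.$$
Thus (8.4) holds for $T_nU$, with $J^\psi$ in place of $J$.

It remains to restrict the Bayes risk to the good event. The variance of $T_nU$ is the same for all $z$, up to a factor $1+o(1)$. Its bias is an affine function of independent centered variables with bounded standardized fourth moments. Hence $E\|\text{bias}\|^4\le c(E\|\text{bias}\|^2)^2$. By Schwarz's inequality, the complement of the good event carries a fraction $o(1)$ of the Bayes risk.

Finally, by (8.3), the one-score expansion holds uniformly over the laws (8.2). So the bound transfers from $T_nU$ to $\hat g_n$.

*The inequality $C^\psi>C(g_0,L)$.* By (3.6), $\Psi^\psi\ge\Psi$. Suppose that $C^\psi=C(g_0,L)$. Formula (5.2) holds for $C^\psi$ as well, and its infimum is attained at some $\mu$, by Fatou's lemma and $r>0$. At this $\mu$ the integral of $\Psi^\psi$ is finite, and $\Psi^\psi=\Psi$ for almost all $(x,y)$.

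The set of $x$ at which $\gamma$ is not an eigenvector of $A$ is open and nonempty. Choose $x$ in this set with equality for almost every $y\in(0,1)$. For each such $y$, let $\tau$ be the maximizer in Lemma (3.3b). Then $\psi_\tau$ is a multiple of $\psi(x)$, since otherwise $J^\psi<J$ and (3.6) would give $\Psi^\psi>\Psi$.

A given $\tau$ solves (3.5) for at most two values of $y$. So there are distinct $\tau,\tau'$ for which $(A+\tau)\psi(x)$ and $(A+\tau')\psi(x)$ are both multiples of $\gamma$. Subtraction shows that $\psi(x)$ is a multiple of $\gamma$. Hence $\gamma$ is an eigenvector of $A$, which is a contradiction. ∎

PROOF OF (5.6). Let $Z$ have the spectral distribution of $A$ in the unit vector $\gamma/|\gamma|$. Then $0<Z\le1$ almost surely, and $\operatorname{Var}Z>0$. Put $G=\tau/(Z+\tau)$. Then $\mu_0\tau S=EG$ and $-\mu_0\tau^2S'=EG^2$. At $\mu=\mu_0$, equation (3.5) becomes
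$$y(y+2EG-1)=\operatorname{Var}G .$$

Let $y\downarrow0$. The equation gives $EG>(1-y)/2$, which keeps $\tau$ away from zero. It also gives $\operatorname{Var}G\to0$, which then forces $\tau\to\infty$. This proves (a). Since $\tau^2\operatorname{Var}G\to\operatorname{Var}Z$, we have
$$\tau\sim(\operatorname{Var}Z/y)^{1/2}.$$
Differentiating (3.2) at its unique maximizer gives
$$-\partial_\mu\Psi(y,\mu_0)=\tau(1-y/D^2).$$
This is of exact order $y^{-1/2}$ as $y\downarrow0$. It is bounded when $y$ is bounded away from zero, because $D<1$ then bounds $\tau$.

We have $0<Y(\mu_0)<\infty$. By (5.2), $\mu_0$ is a minimizer for some $r$, and hence for all larger $r$, exactly when $(Y(\mu_0)-Y(\mu))/(\mu-\mu_0)$ is bounded for $\mu>\mu_0$. By convexity and monotone convergence, the supremum of this ratio is
$$-(2\pi)^{-d}\int\partial_\mu\Psi(|\xi|^{2\alpha},\mu_0)\,d\xi .$$
This is finite exactly when $|\xi|^{-\alpha}$ is integrable near the origin, that is, when $\alpha<d$. ∎

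## 10. Scope

The estimators use $\alpha$, $L$ and $r$, and no adaptation to these is claimed.

A gross-error law $(1-\varepsilon_i)F(g(x_i))+\varepsilon_iP_i$ lies within Cramér–von Mises distance $\varepsilon_i$ of the model, whatever $P_i$ may be. The upper bounds therefore apply to gross errors whose rates have root mean square at most $r\sigma_n$. The exact constant for that smaller neighborhood is not determined here. The matching of the two bounds rests on (7.3) and (8.3), which require a Hilbertian distance averaged in mean square.
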